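# The Shape of the Lag Profile in Order-Constrained Spectral Causality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Order-constrained spectral causality measures directional dependence by the range, over a set of lags, of a spectral statistic of two lag-embedded series. We ask what this statistic can look like as a function of the lag, and answer the question for two scalar series in the limit of large embedding depth. A nondecreasing spectral function $f$ gives a single-peaked profile for every pair if and only if $\lambda f'(\lambda)$ is operator monotone. For the log-determinant we characterize all possible profiles. Their curvature is given by partial cross-correlations, which turn out to be the $SU(2)$ nonlinear Fourier coefficients of the prewhitened cross-spectrum. Unlike partial autocorrelations, these are not free parameters: a sequence occurs exactly when it has no solitons. For nonnegative sequences this means that the arcsines sum to at most $\pi/2$. We also prove a sharp stability inequality. It lowers the Lipschitz constant for the phase factors of infinite quantum signal processing from order $\eta^{-3}$ to order $\eta^{-1}$, and this exponent is optimal.

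## 1. Introduction

Lead–lag analysis usually starts from a curve that plots dependence against lag. For the cross-correlogram this curve has no particular shape, since every finite real sequence is a cross-correlogram after scaling.

Rodriguez Dominguez [1] replaces single observations by windows of $L$ consecutive values and computes a spectral statistic of their canonical correlations. Causality is declared when the statistic varies as the source window is displaced. Only the supremum minus the infimum of the resulting curve is retained.

This paper studies the curve itself, which we call the *lag profile*. Which shapes can it take? The answer determines where the supremum and infimum are attained, and what it means for them to agree.

Deep embedding imposes concavity for an exactly identifiable class of statistics. The class contains the trace and the regularized log-determinant used in the simulations of [1], but not the Frobenius statistic. Every nondecreasing statistic outside the class produces a valley for some pair of series.

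For Wilks' log-determinant, the profile is, up to a constant, minus the absolute deviation function of a measure on the lags. Its peak is therefore at a median. Not every measure can occur, and the obstruction comes from inverse scattering. For example, a profile with exactly two corners can have corner masses $(2,2)$, but not $(1,2)$.

Section 2 discusses earlier work. Section 3 states the results, and Section 4 applies them to the causal null of [1]. Section 5 concludes. Proofs are in the appendices.

## 2. Related Work

### 2.1 Feedback Measures and Partial Correlations

Geweke [2] splits total linear dependence into two directed terms and an instantaneous term. Pompe and Runge [3] introduced momentary information transfer, which conditions on the pasts of both lagged variables. Its linear version is the partial cross-correlation used below. Cross-correlation after prewhitening was studied by Haugh [4], and the comparison of forward and time-reversed Granger measures by Winkler et al. [5].

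For a single series, every sequence in $(-1,1)$ is a partial autocorrelation function. This is Verblunsky's theorem, rediscovered in statistics in [6, 7]. We know of no earlier counterpart for partial cross-correlations. Theorems 3.4 and 3.5 provide one.

### 2.2 Trace Inequalities

Audenaert, Hiai and Petz [8] and Friedland and Gaubert [9] show that $\operatorname{tr}f$ is supermodular on principal submatrices when $f'$ is operator monotone. The sufficiency part of Theorem 3.2 borrows their use of Loewner's representation. Whitening changes the class of functions: $\lambda^2$ belongs to theirs but not to ours, and the reverse holds for $\log(\lambda+\varepsilon)$.

The compression inequality in our necessity proof is an instance of strong operator convexity [10]. A scalar stationary pair supplies only special matrices, so the conclusion has to be extracted from tridiagonal Toeplitz operators.

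### 2.3 Nonlinear Fourier Analysis

The $SU(2)$ nonlinear Fourier series was developed by Tsai [11] and connected to quantum signal processing in [12]. Alexis, Lin, Mnatsakanyan, Thiele and Wang [13] proved existence and uniqueness of its inverse for outer data, together with an $\eta^{-3}$ Lipschitz bound. Our argument recovers their existence and uniqueness theorem for real sequences and uses their factorization identities. The new points are the identification with partial correlations and its consequences.

An orthogonality structure for this transform, with a non-Hermitian pairing, was found in [14] for $\|b\|_\infty<1/\sqrt2$. Ours is positive definite and needs no smallness. Its Gram–Schmidt step is familiar from lattice filters [15]. For polynomial data, Ni and Ying [16] obtain numerical error bounds that are linear in $\eta^{-1}$ but grow with the degree. The threshold $\pi/2$ in Theorem 3.5 is a discrete analogue of that of Klaus and Shaw [17] for the Zakharov–Shabat equation.

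## 3. Lag Profile Framework

### 3.1 Basic Setup

Let $(X_t,Y_t)$ be a real, centered, second-order stationary pair of scalar series, with source $X$ and target $Y$. We call it *regular* if it has a spectral density $\Phi$ on the unit circle with $\log\det\Phi\in L^1$. Integrals over the circle are normalized, and
$$\Phi_{YX}\sim\sum_k\mathbb E[Y_kX_0]\,z^k .$$
Conditioning always means linear projection. Outer functions are normalized to be positive at the origin.

Write $\Phi_{XX}=|h_X|^2$ and $\Phi_{YY}=|h_Y|^2$ with $h_X,h_Y$ outer, and set
$$
b^+=\frac{\Phi_{YX}}{h_Y\,\overline{h_X}},\qquad
b^-=\frac{\Phi_{YX}}{\overline{h_Y}\,h_X},\qquad
M=-\int\log(1-|b^+|^2).
$$
The Fourier coefficients $b_k^+$ are the cross-correlations of the two marginal innovation series. The $b_k^-$ are those of the backward innovations. The common modulus $|b^+|=|b^-|$ is the coherence, and $M<\infty$ is Geweke's total dependence.

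As in [1], put
$$V=(Y_0,\dots,Y_{1-L}),\qquad U(\tau)=(X_{-\tau},\dots,X_{1-L-\tau}).$$
Let $C_L(\tau)$ be the covariance matrix of the stacked vector, and let
$$
A_L(\tau)=\Sigma_{VV}^{-1/2}\Sigma_{VU}(\tau)\Sigma_{UU}^{-1/2},\qquad D_L(\tau)=A_L(\tau)A_L(\tau)^\top .
$$

**Definition 3.1 (Lag profile).** When the limit exists, the lag profile of $f$ is
$$
G_f(\tau)=\lim_{L\to\infty}\big\{\operatorname{tr}f(D_L(\tau))-\operatorname{tr}f(D_L(0))\big\},\qquad\tau\in\mathbb Z .
$$

On a finite lag set $\mathcal P$, the dispersion of [1] then satisfies $L\,T_f\to\max_{\mathcal P}G_f-\min_{\mathcal P}G_f$.

### 3.2 Characterization of Single-Peaked Statistics

A *valley* of $G_f$ is a lag $\tau$ with $G_f(\tau-1)>G_f(\tau)<G_f(\tau+1)$.

**Theorem 3.2 (Concavity or valleys).** Let $f\in C^1[0,1)$ be nondecreasing. Then $G_f$ exists for every regular pair with $\|b^+\|_\infty<1$, and the following are equivalent.

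1. $G_f$ is concave for every such pair.
2. $G_f$ has no valley for any such pair.
3. $\lambda f'(\lambda)$ is operator monotone on $(0,1)$.

*Proof.* See Appendix B. ∎

Thus $\lambda$, $\log(\lambda+\varepsilon)$ and $-\log(1-\lambda)$ always give concave profiles. The Frobenius choice $\lambda^2$ can give a valley, because $2\lambda^2$ is not operator monotone.

### 3.3 The Log-Determinant Profile

From now on, $G$ denotes the profile of $f(\lambda)=-\log(1-\lambda)$. Equivalently, it is the profile of $-\log\det C_L(\tau)$.

Define the forward and backward *partial cross-correlations* by
$$
\rho_k^+=\operatorname{corr}(Y_k,X_0\mid Y_{<k},X_{<0}),\qquad
\rho_k^-=\operatorname{corr}(Y_k,X_0\mid Y_{>k},X_{>0}),
$$
and put
$$
m_k^\pm=-\log\big(1-(\rho_k^\pm)^2\big),\qquad \nu_k=\tfrac12(m_k^++m_k^-). \tag{1}
$$

**Proposition 3.3 (Median law).** For every regular pair, $\sum_km_k^+=\sum_km_k^-=M$ and
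$$
G(\tau+1)-G(\tau)=\sum_{k>\tau}m_k^--\sum_{k\le\tau}m_k^+ . \tag{2}
$$
Equivalently,
$$
G(\tau)=\sum_k\nu_k\big(|k|-|k-\tau|\big). \tag{3}
$$
If $M>0$, the maximizers of $G$ are the integer medians of $\nu/M$.

*Proof.* See Appendix C. ∎

The second difference of $G$ at $\tau$ is $-2\nu_\tau$, so $G$ and $\nu$ determine each other. It remains to decide which $\nu$ occur.

### 3.4 Characterization of the Possible Profiles

Let $\rho\in\ell^2(\mathbb Z)$ be real with all $|\rho_k|<1$, and put $c_k=\sqrt{1-\rho_k^2}$. Consider the product, ordered by increasing $k$,
$$
\prod_{k\in\mathbb Z}R_k=
\begin{pmatrix}\overline{a[\rho]}&b[\rho]\\-\overline{b[\rho]}&a[\rho]\end{pmatrix},
\qquad
R_k=\begin{pmatrix}c_k&\rho_kz^k\\-\rho_kz^{-k}&c_k\end{pmatrix}.
$$
It converges in $L^2$, and $a[\rho]\in H^\infty$ (Lemma A.2). It is the $SU(2)$ nonlinear Fourier series of $(\rho_k/c_k)$.

We call $\rho$ *soliton-free* if it is such a sequence and $a[\rho]$ is outer. For finitely supported $\rho$, this says that the polynomial $a[\rho]$ has no zero in the open unit disc.

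**Theorem 3.4 (Parametrization by soliton-free sequences).**

1. For every regular pair, $\rho^+$ and $\rho^-$ are soliton-free, $b[\rho^\pm]=b^\pm$, and $a[\rho^+]=a[\rho^-]$.
2. Given two even marginal spectral densities with integrable logarithms and a soliton-free $\rho$, there is exactly one regular $\Phi$ with these marginals and $\rho^+=\rho$.
3. Two sequences are the $(\rho^+,\rho^-)$ of some regular pair if and only if both are soliton-free and they have the same function $a$.

Consequently, the log-determinant profiles of regular pairs are exactly the functions (3) obtained through (1) from two soliton-free sequences with a common $a$.

*Proof.* See Appendix C. ∎

### 3.5 Explicit Criteria

**Theorem 3.5 (Area law).** Let $\rho$ be a real sequence with all $|\rho_k|<1$. If
$$
\sum_k\arcsin|\rho_k|\le\frac\pi2, \tag{4}
$$
then $\rho$ is the forward partial cross-correlation function of a regular pair. If all $\rho_k\ge0$, condition (4) is also necessary.

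For example, a common value $\rho>0$ can be placed on $n\ge2$ lags, with zeros elsewhere, exactly when $\rho\le\sin(\pi/2n)$. The positions of the lags and the marginal spectra play no role.

**Corollary 3.6 (Possible and impossible profiles).** Every $\nu\ge0$ with $\sum_k\arccos e^{-\nu_k/2}\le\pi/2$ occurs in (3). A measure $\nu$ carried by two lags $j\ne k$ occurs if and only if
$$
e^{-\nu_j}+e^{-\nu_k}\ge1\qquad\text{or}\qquad\nu_j=\nu_k .
$$

Both results are proved in Appendix D.

### 3.6 Sharp Stability

The parameters of the profile depend on the spectral density in a Lipschitz way, uniformly in the lag.

**Theorem 3.7 (Contraction on the Fisher scale).** Let $\Phi,\Psi$ be regular, and let $\lambda_1(z)\ge\lambda_2(z)$ be the eigenvalues of $\Phi(z)^{-1}\Psi(z)$. Then
$$
\sup_k\big|\operatorname{artanh}\rho_k^\pm(\Phi)-\operatorname{artanh}\rho_k^\pm(\Psi)\big|
\le\frac12\int\log\frac{\lambda_1}{\lambda_2}.
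$$
Equality holds when all marginal densities equal one and the cross-spectra are real-valued and pointwise ordered.

Now take unit marginals and a real even cross-spectrum $b$. By Theorem 3.4, the angles $\theta_k(b)=\arcsin\rho_k^+$ are the phase factors of [13] for the target $\cos\vartheta\mapsto b(e^{2i\vartheta})$. The factor $i$ in their convention is removed by a constant diagonal conjugation. For $\|b\|_\infty,\|b'\|_\infty\le1-\eta$ and $0<\eta<1/2$, Theorem 1 of [13] gives
$$\sup_k|\theta_k(b)-\theta_k(b')|\le1.6\,\eta^{-3}\|b-b'\|_2 .$$

**Corollary 3.8 (Optimal exponent for phase factors).** Under the same assumptions,
$$
\sup_k|\theta_k(b)-\theta_k(b')|\le\|\operatorname{artanh}b-\operatorname{artanh}b'\|_1\le\frac{\|b-b'\|_1}{\eta(2-\eta)} .
$$
The order $\eta^{-1}$ is optimal. No smaller power of $1/\eta$ suffices even with $\|b-b'\|_2$ on the right.

Both results are proved in Appendix E.

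## 4. Implications for the Causal Null

### 4.1 Invariance and Direction

Let $\mathcal P=\{1,\dots,n\}$ with $n\ge2$. By (3), the slope of $G$ at $\tau$ is $\sum_{k>\tau}\nu_k-\sum_{k\le\tau}\nu_k$. This has three immediate consequences.

- **Three lags decide the null.** By concavity, $G$ is constant on $\mathcal P$ as soon as it takes the same value at both endpoints and at one interior lag.
- **Invariance is a balance condition.** It holds exactly when $\nu_2=\dots=\nu_{n-1}=0$ and $\sum_{k\le1}\nu_k=\sum_{k\ge n}\nu_k$.
- **Dispersion does not identify direction.** The range of $G$ on $\mathcal P$ is at most $(n-1)M$. Equality holds exactly when $\nu$ is carried by $[n,\infty)$ or by $(-\infty,1]$. The second case includes unit marginals with $\Phi_{YX}=\beta z^{-1}$, where only the target drives the source.

The signed slope carries the directional information. By (7) below, Geweke's measures are $F_{X\to Y}=\sum_{k>0}m_k^+$ and $F_{Y\to X}=\sum_{k<0}m_k^+$. Hence, by (2), $G$ is nondecreasing on $\tau\le0$ whenever $Y$ does not Granger-cause $X$. Also,
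$$G(1)-G(-1)=2\sum_{k>0}\nu_k-2\sum_{k<0}\nu_k,$$
which is exactly the difference-based time-reversed Granger score of [5].

### 4.2 Scope and Limitations

Some information is lost at every depth. The *dual pair* $(X_t^\dagger,Y_t^\dagger)=(Y_{-t},X_{-t})$ has the same matrices $C_L(\tau)$ up to a permutation of coordinates, but has $\rho^+$ and $\rho^-$ exchanged.

For instance, take $\Phi_{XX}=|1+z^2|^2$, $\Phi_{YY}=1$ and $\Phi_{YX}=\beta(z+z^{-1})$ with $0<\beta<1$. Then $b^\pm=\beta z^{\pm1}$. This pair and its dual have opposite one-way Granger causality, yet are isospectral for all $L$ and $\tau$.

Our results concern population quantities for one source and one target. The shape theorems hold as $L\to\infty$ with the lags fixed, and do not assert concavity at finite depth.

## 5. Conclusion and Future Work

The curve behind the dispersion statistic of [1] is strongly constrained. Operator monotonicity of $\lambda f'(\lambda)$ decides whether it always has a single peak. For the log-determinant, the absence of solitons decides which concave curves occur. Two questions remain open: the corresponding parametrization for vector-valued blocks, and the sampling law of the estimated profile when the depth grows with the sample size.

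## Appendix A. Preliminaries

We use the following standard facts [18, Chapter II]. The Smirnov class $\mathcal N^+$ consists of quotients of an $H^\infty$ function by an outer function. Its members with bounded boundary values lie in $H^\infty$. Polynomial multiples of an outer $H^2$ function are dense in $H^2$ (Beurling). A nonzero $H^\infty$ function with nonnegative real part is outer.

Identify the complex span of the process with the space $L^2(\Phi)$ of row vectors, through $X_t=(z^{-t},0)$ and $Y_t=(0,z^{-t})$. Put $[\xi,\xi']=\xi\Phi\xi'^*$ and $\langle\xi,\xi'\rangle=\int[\xi,\xi']$.

The normalized marginal innovations at time zero are $x=(1/h_X,0)$ and $y=(0,1/h_Y)$. They satisfy $[x,x]=[y,y]=1$ and $[y,x]=b^+$.

Let $\mathcal H(j,l)$ be the closed span of $X_{-n}$, $n\ge j$, and $Y_{-n}$, $n\ge l$. By Beurling's theorem it is also spanned by $z^nx$, $n\ge j$, and $z^ny$, $n\ge l$.

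The dual pair has the same $\Phi_{YX}$ and exchanged marginal densities. Passing to it exchanges $b^+$ with $b^-$, and $\rho^+$ with $\rho^-$.

The next two lemmas are standard in prediction theory and in nonlinear Fourier analysis, respectively.

**Lemma A.1 (Joint pasts).** For finite $j,l$,
$$
\mathcal H(j,l)=\{(u,v)\in L^2(\Phi):u\in z^j\mathcal N^+,\ v\in z^l\mathcal N^+\}.
$$
Moreover, $\bigcap_l\mathcal H(j,l)$ is the closed span of $X_{\le-j}$, and $\bigcap_j\mathcal H(j,l)$ is that of $Y_{\le-l}$.

*Proof.* Since $\lambda_{\min}(\Phi)\ge\det\Phi/\operatorname{tr}\Phi$, there is an outer $h\in H^2$ with $|h|^2=\lambda_{\min}(\Phi)$. We have $\|hu\|_2^2+\|hv\|_2^2\le\|(u,v)\|^2$. So every element of $\mathcal H(j,l)$ has $hu\in z^jH^2$ and $hv\in z^lH^2$, which gives one inclusion.

For the other, let $g_n$ be outer with $|g_n|=\min\{1,n/(|u|+|v|)\}$. Then $g_n(0)\to1$ and $\|g_n-1\|_2^2\le2-2g_n(0)$. By dominated convergence, $g_n(u,v)\to(u,v)$ in $L^2(\Phi)$. The coordinates of $g_n(u,v)$ lie in $z^jH^\infty$ and $z^lH^\infty$. Their Fejér means converge boundedly almost everywhere, so $g_n(u,v)\in\mathcal H(j,l)$.

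If $v=0$, these approximants involve only $X$. Since $\bigcap_lz^l\mathcal N^+=\{0\}$, the first intersection is as claimed. The second is symmetric. ∎

**Lemma A.2 (Partial products).** For any finite or infinite interval $I$, the product $R_I=\prod_{k\in I}R_k$ converges in $L^2$. Its right column $(b_I,a_I)^\top$ has real Fourier coefficients. Those of $b_I$ are supported in $I$, while $a_I\in H^\infty$ and $a_I(0)=\prod_{k\in I}c_k$.

*Proof.* Multiplication by $R_k$ on the right acts by
$$
a\mapsto c_ka-\rho_kz^k\bar b,\qquad b\mapsto c_kb+\rho_kz^k\bar a. \tag{5}
$$
Induction gives the claims for finite $I$, with $\deg a_I<|I|$. The products are unitary, and $\int\|R_I-\mathrm{Id}\|_F^2=4-4a_I(0)$. This tends to zero for intervals far out in either tail, so the products are Cauchy in $L^2$. The claims pass to the limit. ∎

## Appendix B. Proof of Theorem 3.2

**Step 1: A formula for the slope.** Assume $f(0)=0$. The windows $U(\tau)$ and $U(\tau+1)$ share $L-1$ variables, and each has one more. Translate time so that the extra variable is $X_0$. The shared source variables and the targets then become
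$$
X_{[1-L,-1]},\ Y_{[\tau+1-L,\tau]}\ \ \text{for }U(\tau),\qquad
X_{[1,L-1]},\ Y_{[\tau+1,\tau+L]}\ \ \text{for }U(\tau+1). \tag{6}
$$

In either case, let $\Gamma$ project onto the shared source variables and $\Pi$ onto the targets. Let $\xi$ be the normalized residual of $X_0$ on the range of $\Gamma$. Put $B=\Pi\Gamma\Pi$ and $\zeta=\Pi\xi$. The relevant matrix $D_L$ represents $B+\zeta\zeta^*$ on the range of $\Pi$, and
$$
\operatorname{tr}f(B+\zeta\zeta^*)-\operatorname{tr}f(B)=\int_0^1\langle f'(B+t\zeta\zeta^*)\zeta,\zeta\rangle\,dt .
$$
By stationarity, $\operatorname{tr}f(B)$ is the same in both cases.

Since $|\langle vy,ux\rangle|\le\|b^+\|_\infty\|u\|_2\|v\|_2$, the operators $B+t\zeta\zeta^*$ have norm at most $\|b^+\|_\infty^2<1$. As $L\to\infty$, the projections converge strongly and $\xi$ converges in norm. The integral therefore converges to the same expression for the infinite windows. Call the two limits $J^+(\tau)$ and $J^-(\tau)$, in the order of (6). Then $G_f$ exists and
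$$
G_f(\tau+1)-G_f(\tau)=J^-(\tau)-J^+(\tau).
$$

In the orthonormal bases of forward and backward innovations, respectively, the limiting objects are $B=TT^\top$ and $\zeta$, where for $j\ge0$ and $l\ge1$,
$$
\begin{aligned}
J^+:&\quad \zeta_j=b^+_{\tau-j},& T_{jl}&=b^+_{\tau-j+l},\\
J^-:&\quad \zeta_j=b^-_{\tau+1+j},& T_{jl}&=b^-_{\tau+1+j-l}.
\end{aligned}
$$

**Step 2: Condition 3 implies concavity.** By Loewner's theorem [19, Chapter V], an operator monotone function of $u\in(0,\infty)$ that vanishes at $0+$ has the form $\beta u+\int u(u+t)^{-1}\,dm(t)$. Here $\beta\ge0$ and $m$ is a positive measure on $(0,\infty)$. Apply this to $\lambda f'(\lambda)$ with $\lambda=u/(1+u)$, and put $s=1-1/t$. We obtain
$$
f'(\lambda)=\int_{(-\infty,1]}\frac{d\mu(s)}{1-s\lambda}
$$
for a positive measure $\mu$. Letting $\lambda\downarrow0$ shows that $\mu$ is finite and that the formula also holds at zero.

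The Sherman–Morrison formula now gives
$$
J^\pm=\int\!\!\int_0^1\frac{q_s}{1-stq_s}\,dt\,d\mu(s),
$$
with positive denominators, where
$$
q_s=\langle(\mathrm{Id}-sB)^{-1}\zeta,\zeta\rangle=\sup_{v\in\operatorname{ran}\Pi}\big\{2\operatorname{Re}\langle\xi,v\rangle-\langle(\mathrm{Id}-s\Gamma)v,v\rangle\big\}.
$$
The integrand increases with $q_s$, and only $\Pi$ depends on $\tau$. Its range is the span of $Y_{\le\tau}$ for $J^+$ and of $Y_{>\tau}$ for $J^-$. Thus $J^+$ is nondecreasing and $J^-$ is nonincreasing, so $G_f$ is concave. A concave function has no valley.

**Step 3: Absence of valleys forces a compression inequality.** Assume condition 2 and fix $r\in(0,1)$. Let $K$ be the tridiagonal operator on $\ell^2(\mathbb N_0)$ with diagonal entries $r/2$ and off-diagonal entries $r/4$. The sine transform diagonalizes $K$, with symbol $\lambda(\omega)=\frac r2(1+\cos\omega)$. Hence
$$
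f'(K)_{jl}=\phi_{j-l}-\phi_{j+l+2},\qquad
\phi_n=\frac1\pi\int_0^\pi f'(\lambda(\omega))\cos n\omega\,d\omega .
$$

For a finitely supported real vector $u$, put $u'_j=u_{j+1}$, and set
$$\alpha_1=\langle f'(K)u,u\rangle,\qquad\alpha_2=\langle f'(K)u',u'\rangle.$$
Both are nonnegative. We claim that $\alpha_1\ge\alpha_2$.

Suppose that $\alpha_1<\alpha_2$. For an integer $N\ge3$, a number $d>0$ and small $\varepsilon>0$, define a regular pair by
$$
b^+=\frac{\sqrt r}2(1+z)+\varepsilon\sum_ju_jz^{-1-j},\qquad h_X=(1+z)^N,\qquad h_Y=e^{\varepsilon dz^{2N}}.
$$
Then $\|b^+\|_\infty<1$, and
$$
b^-=z^{-N}e^{\varepsilon d(z^{2N}-z^{-2N})}\,b^+ .
$$

Take $\tau\in\{-1,-2\}$ in the formulas of Step 1. For both signs, $B\to K$ in norm as $\varepsilon\to0$. For $J^+$, the vector $\zeta$ equals $\varepsilon u$ at $\tau=-1$ and $\varepsilon u'$ at $\tau=-2$. For $J^-$,
$$\zeta=\varepsilon d\tfrac{\sqrt r}2(e_p+e_{p+1})+O(\varepsilon^2),\qquad p=N-\tau-1,$$
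where $e_p$ is the $p$th basis vector. Therefore
$$
\varepsilon^{-2}J^+(-1)\to\alpha_1,\qquad\varepsilon^{-2}J^+(-2)\to\alpha_2,\qquad\varepsilon^{-2}J^-(\tau)\to d^2\gamma_p,
$$
where $\gamma_p=\frac r4\langle f'(K)(e_p+e_{p+1}),e_p+e_{p+1}\rangle$.

By the Riemann–Lebesgue lemma,
$$
\gamma_p\to\gamma=\frac r2(\phi_0+\phi_1)=\frac1\pi\int_0^\pi\lambda(\omega)f'(\lambda(\omega))\,d\omega .
$$
This limit is positive, because $\alpha_2>0$ rules out $f'\equiv0$ on $[0,r]$. Choose $d$ with $\alpha_1<d^2\gamma<\alpha_2$, then $N$ large, and then $\varepsilon$ small. The slope of $G_f$ is now negative at $-2$ and positive at $-1$. This is a valley, so the claim holds.

**Step 4: The inequality is a moment condition.** Substituting the entries of $f'(K)$ gives
$$
\alpha_1-\alpha_2=\sum_{j,l\ge0}u_ju_l\,\delta_{j+l},\qquad\delta_n=\phi_n-\phi_{n+2}.
$$
So the Hankel matrix $(\delta_{j+l})$ is positive semidefinite. By Hamburger's theorem, $\delta_n=\int t^n\,d\sigma(t)$ for a finite positive measure $\sigma$. Since $\delta_n\to0$, this measure is carried by $(-1,1)$.

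The number $\delta_n$ is the coefficient of $\sin(n+1)\omega$ in the sine series of the continuous function $f'(\lambda(\omega))\sin\omega$. Abel summation of that series gives, for $0<\omega<\pi$,
$$
f'(\lambda(\omega))=\lim_{s\uparrow1}\int\frac{d\sigma(t)}{1-2st\cos\omega+s^2t^2}
=\int\frac{d\sigma(t)}{1-2t\cos\omega+t^2}.
$$
The limit passes inside because the denominators are at least $\sin^2\omega$. Thus, on $(0,r)$,
$$
\lambda f'(\lambda)=\int\frac{\lambda}{(1+t)^2-4t\lambda/r}\,d\sigma(t).
$$
Each integrand is an increasing Möbius map with no pole in $[0,r]$, and is therefore operator monotone there. Since $r<1$ was arbitrary, condition 3 follows. ∎

## Appendix C. Proofs of Proposition 3.3 and Theorem 3.4

**Step 1: The lattice recursion.** In Steps 1 and 2, write $\rho=\rho^+$. Let $P_k$ be the normalized residual of $X_0$ on $\mathcal H(1,1-k)$. Let $Q_k$ be that of $Y_0$ on $\mathcal H(k,1)$.

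Then $z^kP_k$ and $Q_{k+1}$ are the normalized residuals of $X_{-k}$ and $Y_0$ on $\mathcal H(k+1,1)$. By Lemma A.1, these two residuals are nonzero and linearly independent. Hence
$$\rho_k=\langle Q_{k+1},z^kP_k\rangle\in(-1,1).$$
Orthogonalizing each against the other gives
$$
c_kQ_k=Q_{k+1}-\rho_kz^kP_k,\qquad c_kz^kP_{k+1}=z^kP_k-\rho_kQ_{k+1}.
$$
These equations are equivalent to
$$
(P_{k+1},Q_{k+1})=(P_k,Q_k)R_k .
$$

Each orthogonalization multiplies the residual variance by $c_k^2$. By the last part of Lemma A.1, $P_k\to x$ as $k\to-\infty$ and $Q_k\to y$ as $k\to+\infty$. The corresponding residual variances tend to $h_X(0)^2$ and $h_Y(0)^2$. Therefore
$$
\begin{aligned}
\operatorname{Var}(X_0\mid X_{<0},Y_{\le\tau})&=h_X(0)^2\prod_{k\le\tau}c_k^2,\\
\operatorname{Var}(Y_0\mid Y_{<0},X_{<-\tau})&=h_Y(0)^2\prod_{k>\tau}c_k^2 .
\end{aligned}\tag{7}
$$

**Step 2: Identification of the product.** Let $a$ be outer with $|a|^2=1-|b^+|^2$, and put $w=(y-b^+x)/a$. Then $[w,w]=1$ and $[w,x]=0$.

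By Beurling's theorem, the closure of $\bigcup_k\mathcal H(k,1)$ is $L^2x\oplus zH^2w$. The residual of $Y_0=h_Yb^+x+h_Yaw$ on this space is $h_Y(0)a(0)w$. Thus $Q_k\to w$ as $k\to-\infty$, and (7) gives $\prod_kc_k=a(0)>0$. In particular, $\rho\in\ell^2$ and
$$\sum_km_k^+=-2\log a(0)=M.$$

The recursion gives $Q_n=b_IP_{-n}+a_IQ_{-n}$ for $I=[-n,n-1]$. The coefficients are bounded by one and converge in $L^2$. Letting $n\to\infty$ yields $y=b[\rho]x+a[\rho]w$. Since also $y=b^+x+aw$, we conclude that $b[\rho]=b^+$ and $a[\rho]=a$.

Applying this to the dual pair, which has the same $a$, completes part 1 of Theorem 3.4 and gives $\sum_km_k^-=M$.

**Step 3: The median law.** We have
$$\det(\mathrm{Id}-D_L(\tau))=\frac{\det C_L(\tau)}{\det\Sigma_{VV}\det\Sigma_{UU}},$$
and the denominator does not depend on $\tau$. Take Schur complements with respect to the variables in (6), and let $L\to\infty$. This gives
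$$
G(\tau+1)-G(\tau)=\log\frac{\operatorname{Var}(X_0\mid X_{<0},Y_{\le\tau})}{\operatorname{Var}(X_0\mid X_{>0},Y_{>\tau})}.
$$
The first line of (7) evaluates the numerator. The second line, applied to the dual pair, evaluates the denominator. This proves (2).

Both $m^+$ and $m^-$ have mass $M$, so the slope equals $\sum_{k>\tau}\nu_k-\sum_{k\le\tau}\nu_k$. Together with $G(0)=0$, this gives (3) and the statement about medians.

**Step 4: Every soliton-free sequence occurs.** Now let $\rho$ be any soliton-free sequence, with $a=a[\rho]$ and $b=b[\rho]$. Given the marginals, part 1 forces $\Phi_{YX}=b\,h_Y\overline{h_X}$. This choice satisfies $\Phi(\bar z)=\overline{\Phi(z)}$ and $\det\Phi=|ah_Xh_Y|^2$. It is therefore the density of a real regular pair. We must show that this pair has $\rho^+=\rho$.

Put $w=(y-bx)/a$. Fix $k$, and let the subscripts $<$ and $\ge$ refer to the intervals $(-\infty,k)$ and $[k,\infty)$. The identity $R_\ge=R_<^*R_{\mathbb Z}$ reads
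$$
a_\ge=\bar a_<a+\bar b_<b,\qquad b_\ge=a_<b-b_<a .
$$
Define $(\tilde P_k,\tilde Q_k)=(x,w)R_<$. These vectors are pointwise orthonormal for $[\cdot,\cdot]$. The identities above give
$$
\tilde P_k=\frac{a_\ge x-\bar b_<y}{a},\qquad\tilde Q_k=\frac{a_<y-b_\ge x}{a}, \tag{8}
$$
and
$$
[x,\tilde P_k]=a_<,\quad[y,\tilde P_k]=b_\ge,\quad[x,\tilde Q_k]=\bar b_<,\quad[y,\tilde Q_k]=a_\ge. \tag{9}
$$

By Lemma A.2, $b_\ge\in z^kH^\infty$ and $\bar b_<\in z^{1-k}H^\infty$. So (9) shows that $\tilde P_k\perp\mathcal H(1,1-k)$ and $\tilde Q_k\perp\mathcal H(k,1)$.

Because $a$ is outer, $1/a\in\mathcal N^+$. By (8) and Lemma A.1, $\tilde P_k$ is therefore a positive multiple of $X_0$ modulo $\mathcal H(1,1-k)$. Likewise, $\tilde Q_k$ is a positive multiple of $Y_0$ modulo $\mathcal H(k,1)$. Hence $\tilde P_k=P_k$ and $\tilde Q_k=Q_k$.

Finally, $\tilde Q_{k+1}=\rho_kz^k\tilde P_k+c_k\tilde Q_k$ gives $\rho_k^+=\langle Q_{k+1},z^kP_k\rangle=\rho_k$. This proves part 2.

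**Step 5: Prescribing both directions.** Necessity in part 3 follows from part 1. For sufficiency, let $\rho$ and $\rho'$ be soliton-free with the same $a$. Then $b[\rho]$ and $b[\rho']$ have equal moduli and real Fourier coefficients. So $b[\rho']=e^{iv}b[\rho]$ for a bounded real function $v$ that is odd in $\omega$, where $z=e^{i\omega}$.

Expand $v=\sum_{n\ge1}v_n\sin n\omega$, and put
$$g=\exp\Big(\tfrac12\sum_{n\ge1}v_nz^n\Big).$$
The exponent lies in $H^2$, so $g$ is outer, and $g/\bar g=e^{iv}$. Let $h_X$ be outer with modulus $\min(1,1/|g|)$, and let $h_Y=gh_X$. Both are bounded outer functions with even moduli.

Part 2 supplies a pair with these marginals and $\rho^+=\rho$. It has $b^-=b^+g/\bar g=b[\rho']$. Step 4, applied to its dual, gives $\rho^-=\rho'$. ∎

## Appendix D. Proofs of Theorem 3.5 and Corollary 3.6

Put $\theta_k=\arcsin\rho_k$. By Theorem 3.4, we have to decide whether $\rho$ is soliton-free.

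**Step 1: Sufficiency.** Condition (4) implies $\rho\in\ell^2$. Identify $SU(2)$ with the unit sphere of $\mathbb C^2$. Geodesic distance is bi-invariant, and the point $(a,b)$ is at distance $\arccos\operatorname{Re}a$ from the identity. For $R_k$ this distance is $|\theta_k|$. By the triangle inequality, (4) gives $\operatorname{Re}a[\rho]\ge0$ on the circle, and hence in the disc. So $a[\rho]$ is outer.

**Step 2: Necessity.** Let $\rho\ge0$ be square-summable, and suppose that $\sum_{k\in I_0}\theta_k>\pi/2$ for a finite interval $I_0$.

Let $O_k$ be the rotation of $\mathbb R^2$ through $\theta_k$, and put $\Lambda_r=\operatorname{diag}(1,r)$. By (5), the polynomial vector $\big(a_{[m,k)},\,z^k\overline{b_{[m,k)}}\big)^\top$ is multiplied by $\Lambda_zO_k$ when $k$ increases by one. Hence, for $I=[m,n]$, the value $a_I(r)$ is the first coordinate of
$$
O_n\Lambda_rO_{n-1}\cdots\Lambda_rO_m(1,0)^\top .
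$$

For $0<r\le1$, the matrix $\Lambda_r$ acts on polar angles by an increasing map of $\mathbb R$. This map fixes the multiples of $\pi/2$ and is jointly continuous in $r$ and the angle. Let $\psi_I(r)$ be the final angle, starting from zero.

We have $\psi_{I_0}(1)>\pi/2$, so $\psi_{I_0}(r_0)>\pi/2$ for some $r_0<1$. Every step is increasing and preserves both $[0,\infty)$ and $(\pi/2,\infty)$. Hence $\psi_I(r_0)>\pi/2$ for all finite intervals $I\supset I_0$. On the other hand, $\psi_I(r)\to\theta_n<\pi/2$ as $r\downarrow0$.

So every such $a_I$ has a zero in $(0,r_0)$. Since $a_I\to a[\rho]$ locally uniformly in the disc, $a[\rho]$ has a zero in $[0,r_0]$ and is not outer. This proves Theorem 3.5.

**Step 3: The corollary.** For the first claim, take $\rho_k^+=\rho_k^-=\sqrt{1-e^{-\nu_k}}$. These sequences satisfy (4).

If $\nu$ is carried by $j<k$, so are $\rho^\pm$. For such a sequence,
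$$a[\rho]=c_jc_k-\rho_j\rho_kz^{k-j}.$$
This is outer exactly when $\rho_j^2\rho_k^2\le c_j^2c_k^2$, that is, when $c_j^2+c_k^2\ge1$.

The function $a$ determines $c_j^2c_k^2$ and $(1-c_j^2)(1-c_k^2)$, and hence the unordered pair $\{c_j^2,c_k^2\}$. If $\rho^+$ and $\rho^-$ list this pair in the same order, then $e^{-\nu_j}+e^{-\nu_k}=c_j^2+c_k^2\ge1$. If they list it in opposite orders, then $\nu_j=\nu_k$.

Conversely, the first alternative is realized with $\rho^+=\rho^-$. For the second, put the single value $\sqrt{1-e^{-2\nu_j}}$ at lag $j$ in $\rho^+$ and at lag $k$ in $\rho^-$. Both sequences then have the same constant $a$. ∎

## Appendix E. Proofs of Theorem 3.7 and Corollary 3.8

**Step 1: Comparison of residual covariances.** Passing to dual pairs does not change $\lambda_1$ and $\lambda_2$, so it suffices to treat $\rho^+$. We have
$$\frac{\lambda_{\min}(\Psi)}{\operatorname{tr}\Phi}\le\lambda_2\le\lambda_1\le\frac{\operatorname{tr}\Psi}{\lambda_{\min}(\Phi)},$$
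so $\log\lambda_i\in L^1$. Put $\ell_i=\exp\int\log\lambda_i$.

Fix $k$. Let $E_\Phi$ be the covariance matrix, under $\Phi$, of the residuals of $(X_{-k},Y_0)$ on $\mathcal H(k+1,1)$. Let $g$ be outer with $|g|^2=\lambda_2$, so that $g(0)^2=\ell_2$.

If $\xi$ is the $\Psi$-residual of $sX_{-k}+tY_0$, then $\|g\xi\|_\Phi\le\|\xi\|_\Psi$. By Lemma A.1, $g\xi$ is congruent to $g(0)(sX_{-k}+tY_0)$ modulo $\mathcal H(k+1,1)$ in $L^2(\Phi)$. Thus $\ell_2E_\Phi\preceq E_\Psi$. Exchanging $\Phi$ and $\Psi$ gives $E_\Psi\preceq\ell_1E_\Phi$.

**Step 2: From covariances to correlations.** The eigenvalues $\mu_1\ge\mu_2$ of $E_\Phi^{-1}E_\Psi$ therefore lie in $[\ell_2,\ell_1]$. Rescale coordinates so that $E_\Phi$ has unit diagonal and correlation $\rho$. Let $E_\Psi$ then have standard deviations $\sigma_1,\sigma_2$ and correlation $\rho'$. Computing the trace and determinant,
$$
\cosh\Big(\tfrac12\log\frac{\mu_1}{\mu_2}\Big)
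=\frac{\sigma_1^2+\sigma_2^2-2\rho\rho'\sigma_1\sigma_2}{2\sigma_1\sigma_2\sqrt{(1-\rho^2)(1-\rho'^2)}}
\ge\frac{1-\rho\rho'}{\sqrt{(1-\rho^2)(1-\rho'^2)}} .
$$
The right side is $\cosh(\operatorname{artanh}\rho-\operatorname{artanh}\rho')$. This proves the inequality.

**Step 3: Equality.** Take unit marginals and a real-valued cross-spectrum $b$. The series $X+Y$ and $X-Y$ are uncorrelated at all lags and have densities $2(1\pm b)$. By Kolmogorov's formula, their innovation variances are $2\exp\int\log(1\pm b)$. The ratio of these variances is $(1+\rho_0^+)/(1-\rho_0^+)$, so
$$
\operatorname{artanh}\rho_0^+=\int\operatorname{artanh}b . \tag{10}
$$
For two such densities, the eigenvalues of $\Phi^{-1}\Psi$ are $(1\pm b')/(1\pm b)$. Hence
$$\tfrac12\log(\lambda_1/\lambda_2)=|\operatorname{artanh}b-\operatorname{artanh}b'|.$$
If $b$ and $b'$ are pointwise ordered, (10) gives equality at $k=0$.

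**Step 4: Phase factors.** The bounds in Corollary 3.8 follow from the last display and two elementary facts. The derivative of $\arcsin$ is at most that of $\operatorname{artanh}$, and the latter is at most $1/(\eta(2-\eta))$ on $[-1+\eta,1-\eta]$.

For optimality, let $F$ be a symmetric arc of measure $|F|=1/\log(1/\eta)$. Take $b=(1-\eta)\mathbf 1_F$ and $b'=(1-2\eta)\mathbf 1_F$. As $\eta\to0$, both values of (10) tend to $1/2$, and their difference is asymptotic to $\frac12|F|\log2$. Therefore $|\theta_0(b)-\theta_0(b')|\asymp|F|$.

Since $\|b-b'\|_1=\eta|F|$ and $\|b-b'\|_2=\eta|F|^{1/2}$, the two Lipschitz ratios are of order $\eta^{-1}$ and $\eta^{-1}(\log(1/\eta))^{-1/2}$. ∎
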